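# Triple Differences Beyond the Last Clean Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacked triple differences (DDD) estimates dynamic effects with non-negative weights for as long as a clean four-cell comparison exists. If all cells share one event-time path, later horizons can remain identified. I determine the exact worst-case cost of estimating them when adoption dates vary by both country and crop and the common path is unrestricted. In a complete balanced panel, every identified horizon $e\ge2$ has a linear unbiased estimator whose negative weights on treated observations total at most $2^{e+1}-2$. A design with two countries and two crops forces exactly this amount. Under uncorrelated homoskedastic errors, it also forces a variance of order $4^e$. By contrast, with one date per country and a fixed set of eligible crops, negative weight $e$ suffices. I also find the exact worst case when some country–crop pairs are unobserved, and a sharp bound in terms of the length of a clean stack. Finally, the three-way fixed-effects event-study regression can have exponentially large weights even when every treated cell has a clean stack, if the clean comparisons form a small enough share of the sample.

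## 1. Motivation and Introduction

Event-study regressions under staggered adoption can put negative weights on treatment effects (de Chaisemartin and D'Haultfœuille, 2020; Sun and Abraham, 2021; Goldsmith-Pinkham et al., 2024). For triple differences (DDD), Strezhnev (2023) decomposes the static three-way fixed-effects (3WFE) regression. Ortiz-Villavicencio and Sant'Anna (2025) and Zhang et al. (2026) develop alternatives to it. Hsieh (2026) studies the event-study version and shows that its weights satisfy adding-up identities but can be negative. Hsieh's remedy, stacked DDD, uses only four-cell comparisons in which three cells stay untreated throughout the event window.

This paper asks how far those results can be improved. Can an estimator go past the last clean stack at a moderate cost, if effects are close to homogeneous? And can the adding-up identities be supplemented by a moderate bound on the size of the 3WFE weights?

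The answers depend on how dates are assigned. In Hsieh's formal framework, each group has one enabling date and ineligible units are never treated. In both applications considered there (Hansen and Wingender, 2023; Shastry and Tortorice, 2025), dates also vary within a country. In the first setting, the unavoidable negative weight grows at most linearly with the horizon. In the second, it can grow exponentially.

A simple rollout shows why. A policy starts with one crop in one country. A year later it reaches that country's other crop, and the first crop in a second country. The fourth cell is never treated. Two of the three comparison cells are now treated, and they enter the triple difference with the same sign. Correcting for them therefore doubles the previous year's error.

Suppose the effect is $1$ in the first cell and $1.01$ in the other two, at every horizon. The fully dynamic 3WFE regression has flat pre-trends in expectation. Its expected coefficient at horizon ten is $-19.46$.

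My main result, Theorem 4.1, is that this rollout is exactly the worst case among complete balanced panels of any size. Among linear estimators that are unbiased for an unrestricted common path, it forces the most negative weight at every horizon $e\ge2$. It also forces the largest homoskedastic variance. The theorem gives the exact worst case for incomplete cross-sections too, where the base $2$ is replaced by a parameter of the observation pattern.

The example is not isolated. With a clean stack of length $H$, every further $H$ periods can at worst roughly triple the negative weight, and this bound is attained (Theorem 4.3). A two-by-two design with four distinct finite dates has exponentially growing weights unless the first and last dates sum to the middle two (Proposition 4.4). The pooled regression can fail in this way even when stacking is feasible at every horizon (Proposition 5.2).

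The closest earlier observation is that of Borusyak et al. (2024, Section 3.4), who show that long-run two-way coefficients can rest entirely on extrapolation from already-treated units. Bhowal (2026) bounds distortions from binning in the two-way model. I am not aware of an earlier exponential lower bound, or an exact worst case, for DDD event studies.

Several of my tools are borrowed. Recursive removal of earlier treatment effects appears in Cellini et al. (2010). The instability is that of a non-invertible moving average (Brockwell and Davis, 1991). Comparisons along paths of the observation graph are used by Chen et al. (2024). The new step is an interval-growth argument that gives exact constants over all adoption patterns.

Section 2 sets up the problem, and Section 3 works through the example. Section 4 gives the exact bounds. Section 5 returns to the pooled regression, and Section 6 reports numbers. Proofs are in the appendices.

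## 2. Setup and Assumptions

### 2.1. Notation

There are $I$ countries and $C$ crops. A *cell* is an observed pair $(i,c)$, and every cell is observed in periods $t=1,\dots,T$. Its adoption date is $E_{ic}\in\{2,3,\dots\}\cup\{\infty\}$, and observation $(i,c,t)$ is *treated* if $t\ge E_{ic}$.

A *design* consists of the cells, their dates, and $T$. It is *complete* if all $IC$ pairs are observed. I write $R_\ell$ for the array with entries $\mathbb 1\{t-E_{ic}=\ell\}$.

**Definition 2.1** (Cycles and stacks). A *cycle* is a sequence of cells
$$(i_1,c_1),\ (i_1,c_2),\ (i_2,c_2),\ \dots,\ (i_k,c_k),\ (i_k,c_1)$$
on $k\ge2$ distinct countries and $k$ distinct crops, with alternating signs. It is *chordless* if no other cell joins one of its countries to one of its crops. A *clean stack of length $H\ge1$ starting at $a$* is a four-cell cycle in which one cell adopts at $a$ and the other three do not adopt before $a+H$.

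**Example 2.1** (Product design). Each country has one date, which applies to a fixed set of eligible crops. All other crops are never treated. This is the treatment structure of Hsieh (2026, Section 2). ◇

**Example 2.2** (Pilot design). There are two countries and two crops, with
$$(E_{ic})=\begin{pmatrix}g&g+1\\ g+1&\infty\end{pmatrix}.$$
The four cells form a clean stack of length one. ◇

### 2.2. Identification Assumptions

**Assumption 2.1** (Outcome model). With $\tau_{ic,\ell}=0$ for $\ell<0$ and for never-treated cells,
$$Y_{ict}=\gamma_{ic}+\delta_{it}+\lambda_{ct}+\tau_{ic,t-E_{ic}}+\varepsilon_{ict},\qquad \mathbb E[\varepsilon_{ict}]=0 .$$

**Assumption 2.2** ($\eta$-homogeneity). There is a path $(\theta_\ell)_{\ell\ge0}$ such that $|\tau_{ic,\ell}-\theta_\ell|\le\eta$ at all treated observations.

**Assumption 2.3** (Errors). The errors are uncorrelated, with common variance $\sigma^2/n$.

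Assumption 2.1 is maintained throughout. It combines parallel changes-in-trends, no anticipation, and no spillovers. Assumption 2.2 with $\eta=0$ is the condition under which the 3WFE coefficients are causal in Hsieh (2026, Proposition 3.4). It does not restrict the shape of the path. Assumption 2.3 is used only for statements about precision, and $n$ can be read as the number of units per cell.

**Definition 2.2** (Valid weights). An array $w$ is *valid for horizon $e\ge0$* if it is orthogonal to all three sets of fixed effects and
$$\langle w,R_\ell\rangle=\mathbb 1\{\ell=e\}\quad\text{for all }\ell\ge0. \tag{2.1}$$
Horizon $e$ is *identified* if a valid array exists.

Equivalently, $\langle w,Y\rangle$ is unbiased for $\theta_e$ whenever $\eta=0$. The identities (2.1) are the cell-level analogues of properties (i) and (ii) in Hsieh's Proposition 3.1. Define
$$N(w)=\sum_{\text{treated}}\max\{-w_{ict},0\},\qquad N_e=\min_{w\text{ valid}}N(w),\qquad V_e=\min_{w\text{ valid}}\|w\|_2^2 .$$

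The weights on treated observations sum to one, so their absolute values sum to $1+2N(w)$. The largest bias for $\theta_e$ under Assumption 2.2 is therefore $\eta(1+2N(w))$. Under Assumption 2.3, the smallest variance of a valid estimator is $V_e\sigma^2/n$.

If a clean stack covers horizon $e$, its triple difference gives $N_e=0$ and $V_e\le8$. The question is what happens afterwards.

## 3. The Pooled Event-Study Specification in the Pilot Design

The specification of Hansen and Wingender (2023) is
$$Y_{ict}=\gamma_{ic}+\delta_{it}+\lambda_{ct}+\sum_{\substack{\ell=-L\\ \ell\ne-1}}^{K}\alpha_\ell\,\mathbb 1\{t-E_{ic}=\ell\}+\varepsilon_{ict}. \tag{3.1}$$
I take $K$ to be the last identified horizon. Indicators for later horizons are absorbed by the fixed effects (Lemma A.1).

**Proposition 3.1** (Weights in the pilot design). *In the pilot design, for any $L\ge1$ such that the coefficients in (3.1) are unique, every lead coefficient has mean zero. For $0\le e\le T-g$,*
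$$\mathbb E[\hat\alpha_e]=\sum_{\ell=0}^{e}2^{e-\ell}\tau_{11,\ell}-\sum_{\ell=0}^{e-1}2^{e-1-\ell}\,(\tau_{12,\ell}+\tau_{21,\ell}). \tag{3.2}$$
*In particular, if the effect is always $\tau$ in the pilot cell and always $\tau'$ in the other two treated cells, then*
$$\mathbb E[\hat\alpha_e]=\tau-(2^{e+1}-2)(\tau'-\tau).$$

The problem does not disappear under exact homogeneity. It becomes a loss of precision that affects nonlinear procedures too.

**Proposition 3.2** (Required sample size). *Take the pilot design with $g=2$ and $T=e+2$, and independent $\mathcal N(0,\sigma^2/n)$ errors. There are two parameter values with $\eta=0$, all effects in $[-1,1]$, and $\theta_e=1$ and $\theta_e=-1$ respectively, such that every procedure reports the wrong sign under one of them with probability at least*
$$\Phi\big(-2^{-e}\sqrt n/\sigma\big).$$

Getting the sign of the last effect right with probability $0.95$ thus requires $n\ge2.7\,\sigma^24^e$.

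**Remark 3.1** (Restricting the path). A terminal restriction changes the problem. In the pilot design, the data identify $\theta_k-2\theta_{k-1}$ for each $k\le K$. Imposing $\theta_K=\theta_{K-1}$ identifies $\theta_K$ directly, and solving backward from there is stable. My results concern estimators that impose no such restriction. ◇

## 4. How Far Can Any Estimator Go?

### 4.1. The Exact Worst Case

For $m\ge2$, let $\mathcal D_m$ be the class of designs in which no chordless cycle has more than $2m$ cells. Every complete design belongs to $\mathcal D_2$. Every design with $I,C\ge2$ belongs to $\mathcal D_{\min\{I,C\}}$.

**Theorem 4.1** (Exact worst case). *For every design in $\mathcal D_m$ and every identified horizon $e$,*
$$N_e\le\max_{s\in\{1,\dots,m\}}\ (m-s+1)(1+s+\dots+s^e)-1, \tag{4.1}$$
$$V_e\le2m\Big[\sum_{k=0}^e m^{2k}+\Big(\sum_{k=0}^e m^k\Big)^2\Big]. \tag{4.2}$$
*One valid estimator satisfies both bounds. For every $m\ge2$, $e\ge0$ and $T\ge e+2$, each bound is attained by a design in $\mathcal D_m$.*

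*In particular, for complete designs and $e\ge2$,*
$$N_e\le2^{e+1}-2,\qquad V_e\le\tfrac43(4^{e+1}-1)+4(2^{e+1}-1)^2,$$
*with equality in both for the pilot design with $g=2$.*

The estimator picks one chordless cycle and solves for $\theta_0,\theta_1,\dots$ in turn. In a complete design, each step combines up to three earlier errors, so the triangle inequality would give growth $3^e$. The proof instead tracks the smallest interval containing all earlier errors. A step can extend that interval on only one side, which gives the exact rate.

For complete designs with $\eta=0$ and Assumption 2.3, an identified horizon is therefore consistently estimable whenever $4^e/n\to0$. Proposition 3.2 shows that this guarantee, about $\log_4 n$ periods, cannot be improved.

Although $N_e$ is defined through linear estimators, it limits every procedure. The next statement is an instance of the duality used in optimal recovery (Donoho, 1994).

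**Proposition 4.2** (All estimators). *Fix a design, an identified horizon $e$, an error distribution, and $\eta>0$. There are two parameter values that satisfy Assumption 2.2 and generate the same distribution of the data. Every horizon-$e$ effect is at least $2\eta N_e$ under the first and at most $-2\eta N_e$ under the second.*

Consequently, any estimator of a convex average of horizon-$e$ effects has worst-case mean absolute error at least $2\eta N_e$, at every sample size. The valid estimator attaining $N_e$ has bias at most $2\eta(N_e+1)$ for the same target.

### 4.2. Longer Clean Stacks

One might hope that a long clean stack makes extrapolation safe. It slows the growth but does not prevent it.

**Theorem 4.3** (Cost per window). *Suppose a design contains a clean stack of length $H$ starting at $a$. Let $a+e\le T$ and $r=\lfloor e/H\rfloor$.*

*(i) Then $N_e\le\frac32(3^r-1)$ and $V_e\le2(3^{r+1}-1)^2$.*

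*(ii) Let $H>r\ge1$ and $e=r(H+1)$. The design*
$$(E_{ic})=\begin{pmatrix}2&H+2\\ H+2&H+3\end{pmatrix}$$
*has $N_e=\frac32(3^r-1)$ and $V_e\ge4\cdot9^r/(r+1)$.*

*(iii) If the stack's second crop is never treated in either of its countries, then $N_e\le r$ and $V_e\le4(r+1)(r+2)$. In particular, $N_e\le e$ at every identified horizon of a complete product design.*

Part (ii) shows that the bases $3$ and $9$ cannot be lowered uniformly in $H$. Part (iii) explains why the phenomenon is invisible in the usual DDD framework, where the negative weight required grows only linearly.

### 4.3. Which Two-by-Two Designs Are Affected?

**Proposition 4.4** (Distinct dates). *Consider a complete two-by-two design with three or four finite dates $t_1<t_2<\cdots$, all distinct. Let $D$ be the difference between the last and the first. Call the design exceptional in the following two cases:*

*(a) there are four finite dates and $t_1+t_4=t_2+t_3$;*

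*(b) there are three, $t_1+t_3=2t_2$, and the cell dated $t_2$ is diagonally opposite the never-treated cell.*

*For $0\le e\le T-t_1$, an exceptional design has $N_e\le2(e+1)^2$. Every other such design has*
$$1+2N_e\ge1.32^{\,e/D-1}.$$

Among these designs, exponential growth is the rule, and avoiding it takes an arithmetic coincidence. For example, replace one of the dates $g+1$ in the pilot design by $g+2$. The powers of two on the pilot cell then become Fibonacci numbers.

## 5. The Weights of the Pooled Regression

Least squares need not attain $N_e$. In this section, $\omega^e$ is the array with $\hat\alpha_e=\langle\omega^e,Y\rangle$ in (3.1) without leads. The regression may be weighted by positive, time-invariant cell sizes. The array $\omega^e$ is valid for horizon $e$.

**Theorem 5.1** (Bounds on the 3WFE weights). *Let $e$ be an identified horizon.*

*(i) In a complete design with equal cell sizes,*
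$$1+2N(\omega^e)\le\min\big\{5\sqrt{ICT}\;2^e,\ \ 4T\,5^e\big\}.$$

*(ii) In any design, with any cell sizes and $\bar m=\min\{I,C\}$,*
$$1+2N(\omega^e)\le2\bar mT\,(2\bar m+1)^e .$$

By Proposition 3.1, the first bound in (i) is sharp up to a factor of order $\sqrt{ICT}$. The second does not depend on the number of countries or crops. I do not determine the best base for a bound of that kind, which lies between $2$ and $5$.

The pilot design violates the admissibility condition of Hsieh (2026, Assumption 2.6) beyond horizon zero. The next result shows that giving every treated cell a clean comparison does not by itself protect the regression.

**Proposition 5.2** (Large weights despite clean stacks). *Let $T=e+2$. In each design below, every treated cell forms a stack with three never-treated cells, so $N_e=0$.*

*(i) Split the countries into three types with shares $\frac{1-\pi}2,\frac{1-\pi}2,\pi$, and split the crops likewise. Take a complete design with equal cell sizes. Types 1 and 2 follow the pilot design with $g=2$, and cells involving type 3 are never treated. If $0<\pi\le4^{-e-3}$, then $N(\omega^e)\ge2^{e-1}-1$.*

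*(ii) For every $m\ge5$, there is a complete $m\times m$ design in which suitable positive cell sizes bring $N(\omega^e)$ arbitrarily close to $m+m^2+\dots+m^e$.*

Part (ii) shows that the base in Theorem 5.1(ii) must grow linearly with $\bar m$. Both constructions need the clean comparisons to be rare, and I make no claim that the two applications cited above are of this kind. In both constructions, stacking removes all negative weight.

## 6. Numerical Illustration

Table 1 compares the pilot design, with $g=2$, to the product design obtained from it by setting $E_{12}=\infty$. The effect is $1$ in cell $(1,1)$ and $1.01$ in the other treated cells. In each design the valid estimator is unique, so it coincides with (3.1) without leads. Standard errors are in units of $\sigma/\sqrt n$, and all entries come from the closed forms.

**Table 1.** Changing the adoption date of one cell.

| $e$ | Product: $N_e$ | Mean | S.e. | Pilot: $N_e$ | Mean | S.e. |
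|---:|---:|---:|---:|---:|---:|---:|
| 0 | 0 | 1.00 | 2.8 | 0 | 1.00 | 2.8 |
| 2 | 2 | 0.98 | 6.9 | 6 | 0.94 | 16.7 |
| 4 | 4 | 0.96 | 11.0 | 30 | 0.70 | 72.2 |
| 6 | 6 | 0.94 | 15.0 | 126 | −0.26 | 293.9 |
| 8 | 8 | 0.92 | 19.0 | 510 | −4.10 | 1180.7 |
| 10 | 10 | 0.90 | 23.0 | 2046 | −19.46 | 4727.9 |

The two designs have the same clean window and the same identified horizons, and their weights obey the same adding-up identities. The quantity that separates them, $N_e$, solves a linear program and can be computed before any outcome is observed.

## Appendix A. Notation and a Recursive Estimator

For a cycle $S$ with $|S|$ cells, the *contrast* $Z_{S,t}$ is the signed sum of $Y_{ict}$ over $S$. With the convention $z^\infty=0$, let
$$p_S(z)=\sum_{(i,c)\in S}\pm z^{E_{ic}},$$
and let $a_S$ be the lowest degree in $p_S$, with $a_S=\infty$ if $p_S=0$. The contrast of $R_\ell$ in period $t$ is the coefficient of $z^{t-\ell}$ in $p_S$.

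I use a standard fact about bipartite graphs: the arrays orthogonal to all country and crop indicators are spanned by the sign vectors of cycles. A chord splits a sign vector into those of two shorter cycles, so chordless cycles suffice. Hence an array is *additive*, meaning of the form $f_i+h_c$, if and only if all its chordless contrasts vanish.

When $a=a_S<\infty$, orient $S$ so that $p_S=z^aq(z)$ with $q_0>0$. Write $1/q(z)=\sum_k u_kz^k$, and set $q_k=u_k=0$ for $k<0$. For $a+e\le T$, define
$$\hat\theta_e=\sum_{k=0}^e u_{e-k}\,(Z_{S,a+k}-Z_{S,1}). \tag{A.1}$$
Its weights $w$ satisfy
$$\|w\|_2^2=|S|\Big[\sum_{k=0}^eu_k^2+\Big(\sum_{k=0}^eu_k\Big)^2\Big]. \tag{A.2}$$

**Lemma A.1.** *(i) The weights of (A.1) are valid.*

*(ii) Horizon $e$ is identified if and only if some chordless cycle has $a_S+e\le T$. Otherwise $R_e$ lies in the span of the fixed effects.*

*(iii) If the cells of the design form a single cycle, all valid arrays agree with (A.1) in periods $t\ge a$. If also $a=2$, the valid array is unique.*

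*Proof.* (i) Contrasts remove $\delta_{it}$ and $\lambda_{ct}$, and differencing removes $\gamma_{ic}$. Applied to $R_\ell$, (A.1) gives $\sum_k u_{e-k}q_{k-\ell}=\mathbb 1\{\ell=e\}$.

(ii) Sufficiency follows from (i). If no such cycle exists, all chordless contrasts of $R_e$ vanish. Then $R_e$ is additive in every period, and (2.1) cannot hold.

(iii) In period $t$, a valid array is some multiple $x_t$ of the sign vector. Condition (2.1) reads $\sum_{t\le T}x_tq_{t-a-\ell}=\mathbb 1\{\ell=e\}$. Taking $\ell=T-a,\dots,0$ determines $x_T,\dots,x_a$ in turn. If $a=2$, then $\sum_tx_t=0$ determines $x_1$. ∎

## Appendix B. Proofs of Results in Section 3

*Proof of Proposition 3.1.* Here $p_S=z^g(1-2z)$ and $K=T-g$. After the fixed effects are partialled out, least squares minimizes a multiple of
$$\sum_t\,(Z_{S,t}-\mu-\alpha_{t-g}+2\alpha_{t-g-1})^2,$$
where excluded coefficients are zero.

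The lags appear only in the terms with $t\ge g$, and they can make all of those terms vanish. So $\hat\mu$ and the leads are fitted on $t<g$, where $\mathbb E[Z_{S,t}]$ equals a constant $\mu_0$. The leads therefore have mean zero, and $\mathbb E[\hat\mu]=\mu_0$.

For $k\ge0$ we have $\hat\alpha_k=2\hat\alpha_{k-1}+Z_{S,g+k}-\hat\mu$, with $\hat\alpha_{-1}=0$. Also,
$$\mathbb E[Z_{S,g+k}]-\mu_0=\tau_{11,k}-\tau_{12,k-1}-\tau_{21,k-1}.$$
Iterating gives (3.2). ∎

*Proof of Proposition 3.2.* Take $\theta_\ell=\pm2^{\ell-e}$. In period $2+k$ with $k\ge1$, the array of effects is
$$\pm2^{k-1-e}\begin{pmatrix}2&1\\1&0\end{pmatrix}.$$
This is additive, so I can choose the fixed effects to cancel it. All means are then zero, except that $\mathbb E[Y_{1,1,2}]=\pm2^{-e}$. By the Neyman–Pearson lemma, the average of the two error probabilities is minimized by reporting the sign of $Y_{1,1,2}$. The minimum is $\Phi(-2^{-e}\sqrt n/\sigma)$. ∎

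## Appendix C. Proofs of Results in Section 4

*Proof of Theorem 4.1.* By Lemma A.1, there is a cycle $S$ with $|S|\le2m$ and $a+e\le T$. Let $w$ be the weights of (A.1).

**Step 1. Sorting the cells.** Among the cells dated $a$ or earlier, form as many pairs as possible with equal dates and opposite signs. Let $j$ be the number of pairs, and let $s=|S|/2-j$, so that $j\le m-s$. Paired cells cancel in $p_S$.

Since $p_S$ has no term below degree $a$, the unpaired cells are of two kinds. There are $q_0$ *leading* cells, which are positive and dated $a$. The rest are *late* cells, dated after $a$, of which $s$ are negative and $s-q_0$ are positive. In particular, $1\le q_0\le s$.

If $x_1,\dots,x_s$ and $y_1,\dots,y_{s-q_0}$ lie in an interval $J$ of length $|J|$, then
$$\operatorname{dist}\Big(\frac{\sum x_l-\sum y_l}{q_0},\,J\Big)\le(s-1)|J|. \tag{C.1}$$
Indeed, the average of $q_0$ of the $x_l$ lies in $J$. The remaining terms form $s-q_0$ differences, each at most $|J|$ in absolute value.

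**Step 2. The negative weight.** Let $\xi$ equal the sign of $w$ on treated observations and zero elsewhere. For $0\le k\le e$, let $-\vartheta_k$ be the value of $\hat\theta_k$ on the data $\xi$. Then $|\vartheta_e|=1+2N(w)$. Since $\xi$ vanishes in period 1, (A.1) implies
$$\sum_{l=0}^kq_l\vartheta_{k-l}+\sum_{(i,c)\in S}\pm\,\xi_{ic,a+k}=0 . \tag{C.2}$$

Let $J_{-1}=\{0\}$, and let $J_k$ be the smallest interval containing $J_{k-1}$ and $[\vartheta_k-1,\vartheta_k+1]$.

Fix $k$. Give each unpaired cell the value $\vartheta_{a+k-E_{ic}}+\xi_{ic,a+k}$ if it is treated in period $a+k$, and zero otherwise. By (C.2), the signed sum of these values is at most $2j$ in absolute value.

The values of the late cells lie in $J_{k-1}$. The average value of the leading cells lies in $[\vartheta_k-1,\vartheta_k+1]$. By (C.1), the distance between these two intervals is at most $(s-1)|J_{k-1}|+2j$. Adding their lengths gives
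$$|J_k|\le s|J_{k-1}|+2(j+1).$$
Hence $|J_e|\le2(j+1)\sum_{k=0}^es^k$.

Since $J_e$ contains $0$ and $\vartheta_e\pm1$, we have $2+2N(w)=|\vartheta_e|+1\le|J_e|$. Together with $j\le m-s$, this proves (4.1).

**Step 3. The variance.** Let $J'_k$ be the smallest interval containing $0,u_0,\dots,u_k$. Then $|J'_0|=1/q_0\le1$. For $k\ge1$, the number $u_k=-q_0^{-1}\sum_{l\ge1}q_lu_{k-l}$ has the form in (C.1) with $J=J'_{k-1}$. Thus $|J'_k|\le s|J'_{k-1}|$, and so $|u_k|\le m^k$. Substituting in (A.2) proves (4.2).

**Step 4. Attainment.** Let the design be a single cycle with $2m$ cells. Fix $s\in\{1,\dots,m\}$ and put $j=m-s$. Give date 2 to $j+1$ positive cells and $j$ negative cells. Give date 3 to the other $s$ negative cells, and leave the rest untreated.

Then $q=1-sz$ and $u_k=s^k$. By Lemma A.1(iii), (A.1) is the only valid estimator. Its negative weight is
$$j\sum_{k=0}^es^k+s\sum_{k=0}^{e-1}s^k=(m-s+1)\sum_{k=0}^es^k-1 .$$
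Maximizing over $s$ gives equality in (4.1), and $s=m$ gives equality in (4.2).

For $m=2$, the right side of (4.1) is $\max\{2e+1,\,2^{e+1}-2\}$, which equals $2^{e+1}-2$ when $e\ge2$. The design with $s=m=2$ is the pilot design. ∎

*Proof of Proposition 4.2.* The minimum of $\sum_{\text{treated}}|w_{ict}|$ over valid $w$ is $1+2N_e$. By linear programming duality, there are a fixed-effects array $F$ and a path $\theta$ with $\theta_e=1+2N_e$ such that
$$\xi=F+\sum_\ell\theta_\ell R_\ell$$
vanishes on untreated observations and is at most one in absolute value on treated ones.

Take the fixed effects to be $\pm\eta F$ and the treatment effects to be $\pm\eta(\sum_\ell\theta_\ell R_\ell-\xi)$. Both choices satisfy Assumption 2.2 and give $\mathbb E[Y]=0$. Under the first, each horizon-$e$ effect is at least $\eta(\theta_e-1)=2\eta N_e$. The second is its negative. ∎

*Proof of Theorem 4.3.* For the stack, $q=1-z^{b_1}-z^{b_2}+z^{b_3}$ with each $b_l\in[H,\infty]$. Put $U_k=\sum_{l\le k}|u_l|$, with $U_k=0$ for $k<0$. Summing the absolute weights of (A.1) cell by cell gives
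$$1+2N(w)=U_e+U_{e-b_1}+U_{e-b_2}+U_{e-b_3}. \tag{C.3}$$

(i) The recursion for $u$ gives $U_k\le1+3U_{k-H}$. Hence $U_e\le(3^{r+1}-1)/2$ and $U_{e-H}\le(3^r-1)/2$. So (C.3) is at most $3^{r+1}-2$, and (A.2) is at most $8U_e^2$.

(ii) Here $q=1-z^H(2-z)$, so
$$1/q=\sum_{l\ge0}z^{lH}(2-z)^l .$$
Term $l$ occupies degrees $lH,\dots,lH+l$, and its coefficients have absolute sum $3^l$. Since $H>r$, each term with $l\le r$ ends before the next begins. With $e=rH+r$, this gives
$$U_e=\frac{3^{r+1}-1}2,\qquad U_{e-H}=U_{e-H-1}=\frac{3^r-1}2 .$$
So (C.3) equals $3^{r+1}-2$. The Cauchy–Schwarz inequality, applied to term $r$, gives $\sum_{k\le e}u_k^2\ge9^r/(r+1)$. Both claims follow because the valid array is unique.

(iii) Now $q=1-z^b$ with $b\in[H,\infty]$. Thus $u_k\in\{0,1\}$, $U_e\le r+1$ and $U_{e-b}\le r$. Apply (C.3) and (A.2). In a complete product design, every four-cell cycle with $p_S\ne0$ is a stack of this kind, so Lemma A.1(ii) gives the last claim. ∎

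*Proof of Proposition 4.4.* Here $a=t_1$, $q(0)=1$ and $\deg q=D$. Let $q^*(z)=z^Dq(1/z)$.

**Step 1. Exceptional designs.** With four dates, $q^*=\pm q$ requires symmetric exponents, which is (a). With three dates, it requires a central middle term. That term forces $q^*=q$, so the outer terms have equal signs, which is (b).

In case (a), the four signs multiply to one, so $q=(1\pm z^x)(1\pm z^y)$. In case (b), $1/q=(1+z^x)/(1+z^{3x})$. In both cases $U_e\le(e+1)^2$, and (C.3) gives the claim.

**Step 2. A root inside the unit circle.** Smyth (1971) proved the following. Let $f$ be a monic integer polynomial with $f(0)\ne0$ and $z^{\deg f}f(1/z)\ne\pm f(z)$. Then the product of the moduli of its roots outside the unit circle is at least $1.3247\ldots$, the real root of $z^3-z-1$. (The reducible case follows by factoring.)

In a non-exceptional design, Step 1 shows that this applies to $f=q^*$. So $q$ has a root $\zeta$ with $|\zeta|^{-D}\ge1.32$.

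**Step 3. The lower bound.** Let $A=\sum_{\ell\ge0}\zeta^{-\ell}R_\ell$. Every valid $w$ has $\sum w_{ict}A_{ict}=\zeta^{-e}$. For $t\ge t_1+D$, the contrast of $A$ is $\zeta^{-t}p_S(\zeta)=0$, so these periods contribute nothing. In earlier periods, $A$ is supported on treated observations and has modulus at most $|\zeta|^{-D}$. Hence
$$1+2N(w)\ge|\zeta|^{-(e-D)}.$$
This proves the claim for $e\ge D$. For $e<D$ it is trivial. ∎

## Appendix D. Proofs of Results in Section 5

Let $M$ subtract the time mean from a vector in $\mathbb R^T$. Let $Z_S=(Z_{S,t})_{t\le T}$, and let $P_S\alpha$ be the corresponding vector of contrasts of $\sum_{\ell=0}^K\alpha_\ell R_\ell$.

*Proof of Theorem 5.1.* With equal cell sizes, the Gauss–Markov theorem gives $\|\omega^e\|_2^2=V_e$. In a complete design, Theorem 4.1 gives $V_e<\frac{64}3\,4^e<25\cdot4^e$. The first bound in (i) follows from the Cauchy–Schwarz inequality. I prove the other two bounds together.

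**Step 1. The objective is a sum over cycles.** For a cross-section $y$, let $Q(y)$ be the weighted residual sum of squares after fitting country and crop effects. I claim that $Q$ is a combination of squared cycle contrasts with coefficients $\mu_S\ge0$.

In a complete design with unit sizes, apply $\sum_{i<i'}(x_i-x_{i'})^2=I\sum_i(x_i-\bar x)^2$ to the rows, and its analogue to the columns. This gives $\mu_S=1/(IC)$ for four-cell cycles and $\mu_S=0$ for the rest.

In general, I use the classical determinantal expansion of least squares (see Ben-Tal and Teboulle, 1990). Let the $d$ columns of $X$ be a basis for the additive arrays, and let $W$ be the diagonal matrix of cell sizes $n_{ic}$. By the Cauchy–Binet formula,
$$Q(y)\det(X^\top WX)=\det\big([X,y]^\top W[X,y]\big)=\sum_{|B|=d+1}\Big(\prod_{(i,c)\in B}n_{ic}\Big)\det\big([X,y]_B\big)^2 ,$$
where $B$ ranges over sets of cells. A term vanishes unless $X_B$ has rank $d$. In that case the left kernel of $X_B$ is spanned by the sign vector of one cycle. The determinant is linear in $y$ and vanishes on additive arrays, so it is a multiple of that cycle's contrast. This proves the claim.

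Minimizing over $\gamma_{ic}$ subtracts time means. Therefore $\hat\alpha$ minimizes
$$G(\alpha)=\sum_S\mu_S\,\|M(Z_S-P_S\alpha)\|_2^2 . \tag{D.1}$$
Only cycles with at most $\kappa$ cells appear, where $\kappa=4$ in (i) and $\kappa=2\bar m$ in (ii).

**Step 2. One coefficient at a time.** Take the data to be $Y=\operatorname{sign}(\omega^e)$, so that $\hat\alpha_e\ge1+2N(\omega^e)$. Then $\|Z_S\|_2\le\kappa\sqrt T$. Also, $\|P_S\alpha\|_2\le\kappa\|\alpha\|_2$ for every $\alpha$.

Fix $k\le e$. Write $\hat\alpha=\alpha'+\alpha''$, where $\alpha'$ keeps the coordinates below $k$, and put $x_k=\sqrt T+\|\alpha'\|_2$. Let $\Gamma$ be the set of cycles with $a_S+k\le T$. Outside $\Gamma$, $P_S\alpha''=0$. Moreover $\sum_\Gamma\mu_S>0$, since otherwise $G$ would not depend on $\alpha_k$.

The first-order condition in the direction $\alpha''$, followed by Cauchy–Schwarz, gives
$$\sum_\Gamma\mu_S\|MP_S\alpha''\|_2^2\le\sum_\Gamma\mu_S\|M(Z_S-P_S\alpha')\|_2^2\le\kappa^2x_k^2\sum_\Gamma\mu_S .$$

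For $S\in\Gamma$, the vector $P_S\alpha''$ starts with $a_S+k-1\ge k+1$ zeros. Its next entry is a nonzero integer multiple of $\hat\alpha_k$. Hence $\|MP_S\alpha''\|_2^2\ge\frac{k+1}{k+2}\hat\alpha_k^2$, and
$$|\hat\alpha_k|\le\kappa\sqrt{\tfrac{k+2}{k+1}}\;x_k .$$

**Step 3. Iteration.** We have $x_0=\sqrt T$ and
$$x_{k+1}\le x_k+|\hat\alpha_k|\le(\kappa+1)\sqrt{\tfrac{k+2}{k+1}}\;x_k.$$
The square roots telescope. Since $e+2\le T$,
$$|\hat\alpha_e|\le\kappa(\kappa+1)^e\sqrt{(e+2)T}\le\kappa T(\kappa+1)^e. \qquad ∎$$

*Proof of Proposition 5.2.* (i) Each treated cell forms a stack with a type-3 country and a type-3 crop.

Let $Y$ be the indicator of the type-$(1,1)$ cells in period 2. Then $\hat\alpha_e$ is the total weight on those treated observations, so $N(\omega^e)\ge\hat\alpha_e-1$. Let $v_k=2^k$ and $\Delta=v-\hat\alpha$. It suffices to show that $|\Delta_e|\le2^{e-1}$.

**Step 1. The path $v$ fits well.** The array $Y-\sum_kv_kR_k$ vanishes in periods 1 and 2. In period $2+k$ with $k\ge1$, its values by type are
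$$-2^{k-1}\begin{pmatrix}2&1&0\\1&0&0\\0&0&0\end{pmatrix}.$$
Subtract $f_i+f_c$ from the displayed matrix, with $f=(1,0,-\frac12)$. What remains is $\pm\frac12$ on a share $2\pi(1-\pi)$ of cells, $1$ on a share $\pi^2$, and zero elsewhere. Its mean square is $\pi(1+\pi)/2$. Summing over $k=1,\dots,e$ gives
$$G(v)\le IC\cdot4^e\,\pi(1+\pi)/6 .$$

**Step 2. Any good fit is close to $v$.** There are $(IC)^2(1-\pi)^4/16$ four-cell cycles that use both types 1 and 2 in each dimension. They share one operator $P$, and each has $Z_S=Pv$. By (D.1),
$$G(\hat\alpha)\ge IC\,(1-\pi)^4\,\|MP\Delta\|_2^2/16 .$$
By (A.1), $\Delta_e$ is the inner product of $P\Delta$ with a vector whose entries sum to zero. That vector has squared norm $(4^{e+1}-1)/3+(2^{e+1}-1)^2<4^{e+2}/3$. Thus $\Delta_e^2\le\frac13\,4^{e+2}\|MP\Delta\|_2^2$.

**Step 3. Conclusion.** Since $G(\hat\alpha)\le G(v)$ and $\pi\le4^{-e}/64$,
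$$\Delta_e^2\le\frac{128}9\,\frac{\pi(1+\pi)}{(1-\pi)^4}\,16^e\le\frac29\cdot\frac{65/64}{(63/64)^4}\,4^e<\frac{4^e}4 .$$

(ii) Take the cycle from Step 4 of the proof of Theorem 4.1 with $s=m$, and give its cells size one. Complete the $m\times m$ design with never-treated cells of size $\epsilon>0$.

Every row and column contains at most two treated cells. Given a treated cell $(i,c)$, choose $i'$ such that $(i',c)$ is never treated. Since $m\ge5$, some crop is never treated in both $i$ and $i'$. This gives the required stack.

The cycle connects all countries and crops, so $X^\top WX$ is invertible at $\epsilon=0$. The quadratic form $Q$ is therefore continuous there. At $\epsilon=0$, horizons $0,\dots,e$ are all identified, so the Hessian of $G$ is nonsingular. As $\epsilon\to0$, $\omega^e$ thus converges to the unique valid array of the single-cycle design, extended by zeros. Its negative weight is $m+m^2+\dots+m^e$. ∎
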